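# Spatial Elections Need Not Have a Mixed Equilibrium: Regularized Self-Play and a Sharp $\sqrt2-1$ Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Downsian model, two candidates choose platforms in a convex set, and the one preferred by a majority wins. Pure equilibria typically fail to exist in two or more dimensions. For finitely many voters and a fixed rule for ties, it has been open whether a mixed equilibrium must exist. We show that it need not, already in the plane, with smooth strongly concave utilities, and under every monotone neutral tie rule based on the vote margin and the number of indifferent voters. We also determine the largest possible failure. If indifferent voters toss independent coins or abstain, each candidate can secure a winning probability arbitrarily close to $\sqrt2-1$ in every odd electorate with strictly convex preferences. No larger constant is valid. The guarantee comes from a minimax argument, run with KL-regularized updates like those of extragradient preference optimization, that plays their last iterates against their own limit. The counterexamples realize the equality case of this argument.

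## 1 Introduction

The spatial model of Downs (1957) is the basic model of electoral competition. Two candidates announce platforms, every voter supports the platform she likes better, and each candidate maximizes the probability of winning. On a line, the median ideal point is an equilibrium (Black, 1948). In higher dimensions majority preference is *non-transitive*, and a pure equilibrium requires strong symmetry among the voters (Plott, 1967).

The usual remedy is randomization, and much is known about where a mixed equilibrium must be supported if there is one (McKelvey, 1986; Banks et al., 2002). However, payoffs jump whenever a pivotal voter is indifferent, so the minimax theorem does not apply. Duggan (2007) proved existence for three voters. He also gave nine voters who violate the hypothesis of his theorem, which left the general case undecided. To our knowledge, neither a general proof nor a counterexample has appeared.

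There are two questions. The first is ***existence***: does every finite electorate with strictly convex preferences admit a mixed equilibrium, or at least approximate ones? The second is the ***security level***: what winning probability can a candidate guarantee? An equilibrium would guarantee $1/2$. Without one, it is not clear that any constant independent of the electorate is available.

Nash learning from human feedback (NLHF; Munos et al., 2024) studies the same symmetric constant-sum game on a finite set of responses. Zhou, Fazel and Du (2025) solve it by extragradient preference optimization (EGPO). They regularize toward a reference policy, update the logits by the payoff vector against a comparator, and obtain guarantees for the *last iterate* as the regularization vanishes. On a continuum of platforms, a solver's iterates and their limit can behave differently, since the limit may tie contests that all the iterates win. We measure this difference exactly, which answers both questions.

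### 1.1 Our contributions

Let $\gamma\in[0,1/2]$ be the infimum of the winning chances that the tie rule gives a candidate who needs every indifferent voter. Define

$$s_\gamma:=\frac{\sqrt{1+\gamma}}{\sqrt2+\sqrt{1+\gamma}},\qquad s_0=\sqrt2-1\approx0.414,\qquad s_{1/2}=2\sqrt3-3\approx0.464 .$$

- **A universal guarantee.** Limits of EGPO iterates are unbeaten outside a countable set of platforms (Theorem 1). A minimax argument, run with a similar update, shows that the security level is at least $s_\gamma$, in any dimension and for any odd number of voters (Theorem 3).
- **Non-existence with the matching constant.** For every tie rule and every dimension $d\ge2$, some elections have security level arbitrarily close to $s_\gamma<1/2$ (Theorem 4). They have no equilibrium and no value.
- **Smoothness does not restore existence.** With $C^\infty$ strongly concave utilities and interior ideal points, the security level can be below $0.465$ under every tie rule (Theorem 5).

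| Work | Setting | Ties | Conclusion |
|---|---|---|---|
| Kramer (1978) | Continuum of voters, vote-share payoffs | Negligible for distinct platforms | Equilibrium exists |
| Duggan and Jackson (2005) | Voters are players | Chosen in equilibrium | Equilibrium exists |
| Duggan (2007) | Three voters | Fixed rule | Equilibrium exists |
| Barelli et al. (2014) | Additional assumptions on preferences | Designed rule | Equilibrium exists |
| **This work** | Odd electorates, strictly convex preferences, $d\ge2$ | Any rule in Section 3 | **Worst-case security level is exactly $s_\gamma<1/2$** |

*Table 1: Results on mixed equilibria in multidimensional elections.*

### 1.2 Paper overview

Section 3 defines the game. Section 4 gives the updates and their guarantees, and Section 5 describes the hard elections. All proofs are in the appendices.

## 2 Related works

**Discontinuous games.** Sion and Wolfe (1957) gave a zero-sum game on the unit square without a value. Their game is asymmetric, and it does not arise from majority voting over a common convex platform space. Dasgupta and Maskin (1986) and Reny (1999) give sufficient conditions for existence. Simon and Zame (1990) make the sharing rule part of the solution.

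**Electoral competition.** Duggan and Jackson (2005) obtain existence by modelling voters as players, so an indifferent voter may condition her vote on the two platforms. Our results show that this freedom cannot simply be dropped. Barelli et al. (2014) prove existence under a condition called payoff approachability, which also makes the value independent of the tie rule. With finitely many platforms equilibria always exist, and they are closely related to maximal lotteries (Fishburn, 1984; Laffond et al., 1993). Our constructions use McGarvey's (1953) device for prescribing majority margins.

**Learning in games.** EGPO builds on the regularized extragradient method of Cen et al. (2021). Running exponential weights against best responses, as in Theorem 2, is the route to the minimax theorem of Freund and Schapire (1999). The limiting opponent in Theorem 3 is in the spirit of finitely additive minimax theorems (Heath and Sudderth, 1972).

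## 3 Preliminaries

**Notations.** A *strategy* is a Borel probability measure, and we identify a point with its point mass. Bounded kernels are extended bilinearly to finite measures. We write $\mathsf{KL}$ for relative entropy.

**Elections.** An election consists of a compact convex platform space $\mathcal Y\subset\mathbb R^d$ with more than one point, and an odd number $n$ of voters. Each voter has a continuous, strictly quasi-concave utility $u_i$. In particular, $u_i(\frac{x+z}2)>\min\{u_i(x),u_i(z)\}$ whenever $x\ne z$.

**Tie rules.** Given platforms $x,y$, let $c$ be the number of indifferent voters. Let $m$ be the number who strictly prefer $x$ minus the number who strictly prefer $y$, so that $m+c$ is odd. Platform $x$ wins with probability

$$\mathcal P(x\succ y):=\tau(m,c)\in[0,1].$$

A *tie rule* is any such $\tau$ that is nondecreasing in $m$, satisfies $\tau(m,c)+\tau(-m,c)=1$, and vanishes for $m<-c$. Set

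$$\gamma:=\inf_{c\ge1}\tau(1-c,c)\le\tau(0,1)=\tfrac12 .$$

Independent fair coins give $\tau(1-c,c)=2^{-c}$, hence $\gamma=0$. Abstention also gives $\gamma=0$. If all indifferent voters follow one common coin, then $\gamma=1/2$.

**Strict and weak wins.** Let $W(x,y)$ indicate that a majority strictly prefers $x$ to $y$. Let $\overline W(x,y):=1-W(y,x)$, which indicates that a majority weakly prefers $x$. Then $W$ is lower semicontinuous, $\overline W$ is upper semicontinuous, and

$$\max\{W,\gamma\overline W\}\le\mathcal P\le\overline W,\qquad \mathcal P(x\succ y)+\mathcal P(y\succ x)=1.\tag{1}$$

**Security level.** Define

$$v:=\sup_\pi\ \inf_{y\in\mathcal Y}\mathcal P(\pi\succ y)\le\tfrac12 .$$

The game has a value exactly when $v=1/2$. In an $\varepsilon$-equilibrium, one candidate wins with probability at least $1/2$, and no deviation of the opponent lowers this by more than $\varepsilon$. Hence **there is no $\varepsilon$-equilibrium for $\varepsilon<1/2-v$.**

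## 4 Algorithms

### 4.1 Regularized self-play

On a finite set $Y$ with the uniform reference, write $\pi^{(t)}\propto\exp\theta^{(t)}$. EGPO is the update

$$\theta^{(t+1/2)}=(1-\eta\beta)\theta^{(t)}+\eta\,\mathcal P(\cdot\succ\pi^{(t)}),\qquad
\theta^{(t+1)}=(1-\eta\beta)\theta^{(t)}+\eta\,\mathcal P(\cdot\succ\pi^{(t+1/2)}).$$

Take $\theta^{(0)}=0$, $\beta=\varepsilon/(4\log|Y|)$ and $\eta=1/(\beta+3)$. By Theorem 2 of Zhou et al. (2025), after $\widetilde O(1/\varepsilon)$ steps the last iterate has duality gap at most $\varepsilon$. In particular, $\mathcal P(x\succ\pi^{(T)})\le\frac12+\varepsilon$ for all $x\in Y$.

Fix finite sets $Y_1\subset Y_2\subset\cdots$ with $|Y_1|\ge2$ and dense union in $\mathcal Y$. Let $\pi_k$ be the last iterate on $Y_k$ for $\varepsilon=1/k$.

**Theorem 1.** *Let $\sigma$ be any weak limit point of $(\pi_k)$. For every $\varepsilon>0$, only finitely many $x\in\mathcal Y$ satisfy $\mathcal P(x\succ\sigma)>\frac12+\varepsilon$. Consequently, no atomless strategy wins against $\sigma$ with probability above $1/2$.*

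### 4.2 Training against a challenger

To control the exceptional platforms, we keep the regularized update and change its comparator. The look-ahead strategy is replaced by a platform that exploits the current strategy.

Let $\pi_{\mathsf{ref}}$ be any strategy, let $\sigma^{(0)}$ be a point mass, and put $\theta^{(0)}=\mathcal P(\cdot\succ\sigma^{(0)})/\beta$. Define $d\pi^{(t)}\propto\exp(\theta^{(t)})\,d\pi_{\mathsf{ref}}$. By the definition of $v$, we can choose $y^{(t)}$ with $\mathcal P(\pi^{(t)}\succ y^{(t)})\le v+\eta$. Then set

$$\theta^{(t+1)}=(1-\eta\beta)\theta^{(t)}+\eta\,\mathcal P(\cdot\succ y^{(t)}),\qquad
\sigma^{(t+1)}=(1-\eta\beta)\sigma^{(t)}+\eta\beta\,\delta_{y^{(t)}}.\tag{2}$$

At every step $\theta^{(t)}=\mathcal P(\cdot\succ\sigma^{(t)})/\beta$. Thus the logits encode a second strategy $\sigma^{(t)}$, which we call the *challenger*.

#### 4.2.1 Theoretical guarantees

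The bound for the last challenger decays linearly to a floor, as in the noisy analysis of EGPO.

**Theorem 2.** *For $\beta>0$, $0<\eta\le1/\beta$, $T\ge1$ and every strategy $\rho$,*

$$\mathcal P(\rho\succ\sigma^{(T)})\le v+\beta\,\mathsf{KL}(\rho\|\pi_{\mathsf{ref}})+(1-\eta\beta)^T+2\eta .$$

So a small security level produces a strong challenger. A candidate can imitate parts of that challenger, which in turn bounds the security level from below.

**Theorem 3.** *Every election satisfies $v\ge s_\gamma\ge\sqrt2-1$.*

Theorems 1–3 are proved in Appendix B.1.

#### 4.2.2 Remarks

**Where the constant comes from.** As the reference is enriched and $\beta\to0$, part of the challenger stays on finitely many fixed platforms, and the rest moves toward a limit. A candidate can imitate the fixed part, an iterate of the moving part, or the limit of the moving part. Each choice gives one inequality. Their weighted sum yields $2v^2\ge(1+\gamma)(1-v)^2$.

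**Generality.** The proof uses the tie rule only through (1). The bound $\sqrt2-1$ therefore holds for every measurable resolution of ties with $\mathcal P(x\succ y)+\mathcal P(y\succ x)=1$, even one that depends on the platforms. Likewise, the updates enter only through the guarantees stated above, so another solver with those guarantees could replace them.

## 5 Hard elections

Let $\mathcal Y$ be the closed ball of radius $2$ about the origin. In both theorems, all ideal points lie in its interior.

**Theorem 4.** *For every tie rule, $d\ge2$ and $\varepsilon>0$, there is an election on $\mathcal Y$ with continuous strongly concave utilities and $v\le s_\gamma+\varepsilon$.*

**Theorem 5.** *For every tie rule, $d\ge2$ and $\varepsilon>0$, there is an election on $\mathcal Y$ with $C^\infty$ strongly concave utilities and $v\le2\sqrt3-3+\varepsilon$.*

The proofs are in Appendix B.2.

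**Construction.** We place many *sites* on a circle, half of them *fixed* and half *moving*. A large background electorate makes every platform far from the sites lose to all but four of them. Near a site, contests are decided by a few designated voters whose upper contour sets are thin lenses around chords.

The challenger plays each fixed site exactly, and each moving site with a small displacement. The displacement wins ties against fixed sites. A candidate who copies it loses ties against moving sites, once the challenger's displacement is smaller still. A candidate who does not move gives up the ties against fixed sites.

**Remarks.** Theorems 3 and 4 show that the infimum of $v$ over elections is exactly $s_\gamma$ in each dimension $d\ge2$. Under independent coins or abstention, some elections have no $0.08$-equilibrium. The common coin has the best worst case among all tie rules, and by Theorem 5 its constant is sharp even for smooth utilities.

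## 6 Conclusion

The Downsian game with finitely many voters can fail to have a mixed equilibrium, and even a value. The failure is bounded: under the standard tie rules, the worst-case security level is exactly $\sqrt2-1$.

The results have several limitations. First, Theorem 3 uses compactness and gives no efficient procedure for finding a secure strategy. Second, our hard elections have many voters and specially designed non-Euclidean preferences, so they say nothing about small, generic or Euclidean electorates. Third, for smooth utilities and $\gamma<1/2$, we only locate the worst case between $s_\gamma$ and $2\sqrt3-3$.

## A Technical lemmas

### A.1 Only finitely many platforms gain much from ties

**Lemma 1.** *Let $\sigma$ be a strategy with $W(x,\sigma)\le w$ for all $x\in\mathcal Y$. For every $\varepsilon>0$ there is a finite set $Z$ such that $\overline W(x,\sigma)\le w+\varepsilon$ for all $x\notin Z$.*

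*Proof.* For each voter $i$, cut $\mathbb R$ at quantiles of $u_i(y)$, $y\sim\sigma$. This gives a partition into finitely many intervals, each of which is a singleton or has probability at most $\varepsilon/n$. Classify platforms by the intervals that contain their $n$ utilities. There are finitely many classes. Let $Z$ be the union of the one-point classes.

Let $x\notin Z$. Take $z\ne x$ in the same class and put $x'=(x+z)/2$. Suppose that $\overline W(x,y)=1$ and $W(x',y)=0$. Then some voter has $u_i(x')\le u_i(y)\le u_i(x)$. Strict quasi-concavity forces $u_i(z)<u_i(x')$. So the interval containing $u_i(z)$ and $u_i(x)$ is not a singleton, and it contains $u_i(y)$. A union bound over voters gives $\overline W(x,\sigma)\le W(x',\sigma)+\varepsilon$. ∎

### A.2 Planar elections with prescribed ties

**Sites.** Take $N\ge5$ points on the unit circle such that no three chords meet, except at a site. They can be chosen one at a time, since each step excludes finitely many positions.

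**Lenses.** For sites $j,l$, prescribe a line through $j$ and a line through $l$, both different from the line $jl$. Let $\alpha,\alpha'$ be the affine functions vanishing on these two lines, normalized by $\alpha(l)=\alpha'(j)=1$. Let $h$ be the signed distance to the line $jl$, and put

$$g:=Kh^2-\alpha\alpha' .$$

Since $\alpha'=1-\alpha+\kappa h$ for a constant $\kappa$, the quadratic $g$ is strongly convex for $K>\kappa^2/4$. It satisfies $g(j)=g(l)=0$, $\nabla g(j)=-\nabla\alpha$ and $\nabla g(l)=-\nabla\alpha'$. Hence $\{g\le0\}$ is an ellipse with the prescribed tangents. Apart from the point of tangency, it lies strictly on the chord's side of each tangent. As $K\to\infty$, these compact sets decrease to the chord.

A *judge* of $\{j,l\}$ is specified by a function $f$ that is either one such quadratic or the maximum of two. Her *lens* is $\{f\le0\}$.

A *design* orients every pair of sites and assigns $c\ge0$ judges to each arc, with their tangent lines. The arc $j\to l$ will mean that $j$ has a majority over $l$ exactly when all judges of the arc support $j$.

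**Lemma 2.** *For every design and all large $K$, there are disjoint open discs $D_j$ centered at the sites, and an odd electorate on $\mathbb R^2$ containing the judges, with the following properties.*

- *(a) Utilities are strongly concave, with ideal points of norm less than $2$. They are $C^\infty$ if every judge uses a single quadratic.*
- *(b) For each judge, $\{u\ge0\}$ is her lens, and $u=-f$ near her chord.*
- *(c) On an arc $j\to l$ with $c$ judges, the judges are indifferent, $\frac{n+1}2-c$ voters strictly prefer $j$, and $\frac{n-1}2$ strictly prefer $l$.*
- *(d) A voter who strictly prefers site $l$ to site $j$ strictly prefers $l$ to every point of $D_j$.*
- *(e) If $y$ lies in no disc, then $W(l,y)=1$ for all but at most four sites $l$.*

*Proof.* **Rankings.** Each judge ranks her two sites jointly first, and the other sites in any strict order. All remaining voters will have strict rankings. Add one voter if needed to make the total odd.

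On an arc $j\to l$ with $c$ judges, the margin of $j$ over $l$ now has the parity of $1-c$. For any ordering $R$ of the other sites, adding the two rankings $(j,l,R)$ and $(R\text{ reversed},j,l)$ raises this margin by $2$ and changes no other margin (McGarvey, 1953). Exchanging $j$ and $l$ lowers it by $2$. So we can make the margin on every arc equal to $1-c$. Let $n_0$ be the number of voters at this point.

Next add $n_0$ copies of each of the $2N$ *cyclic* rankings, which start at some site and go around the circle in one of the two directions. This family is closed under reversal, so no margin changes. The rankings now satisfy (c), with $n=(2N+1)n_0$.

**Radii.** Choose $r_0<1$ so that each site is at distance more than $2r_0$ from the convex hull of the others. Let the discs have radius $r_0$.

Call the convex hull of a nonempty set of sites a *hull*. Choose $r_1\in(0,r_0)$ with the following property: if a point outside the discs is within $r_1$ of every member of a nonempty family of hulls, then that family has a common point outside the discs. Such an $r_1$ exists by compactness, because there are finitely many families. Take $K$ large enough that every lens lies within $r_1/4$ of its chord.

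**Utilities.** For a hull $C$, take the distance function to its $r_1/2$-neighborhood and convolve it with a nonnegative mollifier of radius $r_1/4$. The result $\psi_C\ge0$ is smooth and convex. It vanishes within $r_1/4$ of $C$, and it is at least $r_1/4$ at distance $r_1$ or more from $C$.

Fix a voter. Let $C_l$ be the hull of the sites she ranks weakly above $l$, and list the distinct sets $C_l$ as $C^1\subset C^2\subset\cdots$. If she is not a judge, let $f$ be the squared distance to her top site. Define

$$u:=-f-\sum_k L_k\,\psi_{C^k}.$$

If $C_l=C^k$, then $u(l)$ depends only on $L_1,\dots,L_{k-1}$. Since $f$ is bounded below, we can choose $L_1,L_2,\ldots>0$ in turn so that, for every site $l$,

$$\operatorname{dist}(y,C_l)\ge r_1\ \Longrightarrow\ u(y)<u(l).\tag{3}$$

If she ranks $l$ strictly above $j$, then every point of $D_j$ is farther than $r_0$ from $C_l$. So (3) shows that $u$ realizes her ranking and satisfies (d). Her ideal point is within $r_1$ of $C^1$, which gives (a). For a judge, all the terms $\psi_{C^k}$ vanish within $r_1/4$ of her chord, which gives (b).

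**For (e).** Let $y$ lie in no disc. If $y$ is within $r_1$ of no hull, then by (3) every voter strictly prefers every site to $y$. Otherwise, some $y^*$ outside the discs belongs to all hulls within $r_1$ of $y$. It lies on at most two chords. Let $l$ be any site that is not an endpoint of those chords.

The line through $l$ and $y^*$ contains no other site. Therefore a hull containing $y^*$ has sites strictly on both sides of this line. Label the sites around the circle so that $l=0$ and the two sides are $\{1,\dots,k\}$ and $\{k+1,\dots,N-1\}$.

An increasing cyclic ranking puts sites from both sides above $0$ only if it starts in $\{1,\dots,k\}$. A decreasing one does so only if it starts in $\{k+1,\dots,N-1\}$. For the other $N+1$ cyclic rankings we have $y^*\notin C_l$, so (3) gives $u(y)<u(l)$. These account for $(N+1)n_0>n/2$ voters. ∎

## B Proofs

### B.1 Guarantees

**Proof of Theorem 1.** Let $x\in\bigcup_kY_k$. Along a subsequence converging to $\sigma$, lower semicontinuity and (1) give

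$$W(x,\sigma)\le\liminf_k\mathcal P(x\succ\pi_k)\le\tfrac12 .$$

By Fatou's lemma, $W(\cdot,\sigma)$ is lower semicontinuous, so the bound extends from this dense set to all of $\mathcal Y$. Lemma 1 and $\mathcal P\le\overline W$ give the first claim. It follows that only countably many platforms win with probability above $1/2$, which gives the second. ∎

**Proof of Theorem 2.** By the Gibbs variational principle,

$$\Phi_t:=\beta\log\int e^{\theta^{(t)}}d\pi_{\mathsf{ref}}=\max_\rho\big\{\mathcal P(\rho\succ\sigma^{(t)})-\beta\,\mathsf{KL}(\rho\|\pi_{\mathsf{ref}})\big\},$$

and $\pi^{(t)}$ attains the maximum. In particular, $\Phi_t\le\mathcal P(\pi^{(t)}\succ\sigma^{(t)})\le1$. By (2),

$$\begin{aligned}
\Phi_{t+1}-\Phi_t&=\beta\log\mathbb E_{x\sim\pi^{(t)}}\exp\!\big(\eta\,[\mathcal P(x\succ y^{(t)})-\mathcal P(x\succ\sigma^{(t)})]\big)\\
&\overset{\text{(i)}}{\le}\eta\beta\,\big[\mathcal P(\pi^{(t)}\succ y^{(t)})-\mathcal P(\pi^{(t)}\succ\sigma^{(t)})\big]+\tfrac12\beta\eta^2\\
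&\overset{\text{(ii)}}{\le}\eta\beta\,(v+2\eta-\Phi_t).
\end{aligned}$$

Here (i) is Hoeffding's lemma for a variable in $[-1,1]$, and (ii) uses the choice of $y^{(t)}$ and the bound on $\Phi_t$. Iterating gives $\Phi_T\le v+2\eta+(1-\eta\beta)^T$. ∎

**Proof of Theorem 3.**

**A limiting challenger.** For a nonempty finite set $F$ of strategies, let $\pi_{\mathsf{ref}}$ be their average. Each $\rho\in F$ has $\mathsf{KL}(\rho\|\pi_{\mathsf{ref}})\le\log|F|$. Theorem 2, with small $\beta,\eta$ and large $T$, gives $\sigma_F$ such that $\mathcal P(\rho\succ\sigma_F)\le v+1/|F|$ for all $\rho\in F$.

Order the sets $F$ by inclusion. Along this net, and along any subnet, every finite nonnegative measure $\rho$ satisfies

$$\limsup_F\ \mathcal P(\rho\succ\sigma_F)\le v\,\rho(\mathcal Y).\tag{4}$$

Pass to a subnet with $\sigma_F\to\sigma$ weakly. Lower semicontinuity, (1) and (4) give $W(x,\sigma)\le v$ for all $x$.

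Fix $\varepsilon>0$ and take the finite set $Z$ from Lemma 1. Split $\sigma_F=\lambda_F+\varphi_F$ into its restrictions to $Z$ and to $\mathcal Y\setminus Z$. Along a further subnet, $\lambda_F\to\lambda$ in total variation, and so $\varphi_F\to\nu:=\sigma-\lambda\ge0$ weakly. Write $\zeta:=\nu(\mathcal Y)$, so that $\lambda$ has mass $1-\zeta$. Passing to a subnet once more, we may assume that

$$A:=\lim_F\overline W(\varphi_F,\lambda),\qquad B:=\lim_F\overline W(\varphi_F,\nu)$$

both exist.

**Imitating an iterate.** The measure $\varphi_F$ gives no mass to $Z$. Integrating the bound of Lemma 1 against it yields

$$A+B\le\zeta(v+\varepsilon).\tag{5}$$

**Imitating the fixed part.** The constant-sum identity gives $\mathcal P(\lambda\succ\lambda)=(1-\zeta)^2/2$. Also, $\mathcal P(\lambda\succ\varphi_F)\ge W(\lambda,\varphi_F)\to\zeta(1-\zeta)-A$. So (4) with $\rho=\lambda$ gives

$$\tfrac12(1-\zeta^2)-A\le(1-\zeta)v.\tag{6}$$

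**Imitating the limit.** The function $\overline W(\cdot,\lambda)$ is upper semicontinuous, so $\mathcal P(\nu\succ\lambda)\ge\gamma\overline W(\nu,\lambda)\ge\gamma A$. Also, $\mathcal P(\nu\succ\varphi_F)\ge W(\nu,\varphi_F)\to\zeta^2-B$. So (4) with $\rho=\nu$ gives

$$\gamma A+\zeta^2-B\le\zeta v.\tag{7}$$

**Combining.** Add (5), (7) and $1+\gamma$ times (6). Both $A$ and $B$ cancel. With $S:=2\zeta+(1+\gamma)(1-\zeta)\ge1$, we obtain

$$Sv+\varepsilon\ \ge\ \zeta^2+\tfrac{1+\gamma}2(1-\zeta^2)\ \overset{\text{(i)}}{=}\ Ss_\gamma+\tfrac{1-\gamma}2(\zeta-s_\gamma)^2,$$

where (i) follows by expanding and using $2s_\gamma^2=(1+\gamma)(1-s_\gamma)^2$. Hence $v\ge s_\gamma-\varepsilon$ for every $\varepsilon>0$. ∎

### B.2 Hard elections

#### B.2.1 Common setup

We work in the plane first. Let $M$ be large and odd. Take $N=2M$ sites, labelled as *fixed* sites $x_i$ and *moving* sites $z_i$, for $i\in\mathbb Z/M$. Differences of indices are represented in $\{0,\dots,M-1\}$. Given $s\in(1/3,1/2)$, put

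$$a:=\frac{1-s}{2s}\in(0,1).$$

Orient the pairs as follows.

- If $1\le k-i\le(M-1)/2$, use the arcs $x_i\to x_k$ and $z_i\to z_k$.
- If $k-i<aM$, use the arc $z_i\to x_k$ and call it *contested*. Otherwise use the arc $x_k\to z_i$, with no judge.

Fix an angle $\omega>0$ smaller than half of every angle between two chords at a site. Two ellipses on a chord are *sharp at* an endpoint $j$ if their tangents at $j$ are obtained by rotating the chord by $+\omega$ and $-\omega$. Their intersection then lies in the wedge of half-angle $\omega$ around the chord. Distinct wedges at $j$ meet only in $j$. Therefore:

**(S)** A point $y\ne j$ lies in both ellipses for at most one of the arcs that are sharp at $j$.

For each moving site $z$ we will choose directions $w_z^+,w_z^-$ pointing into the unit disc. The challenger $\xi_t$ spreads mass $1-s$ uniformly on the fixed sites, and mass $s$ uniformly on the points $z+tw_z^\pm$. We will show that

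$$\limsup_{t\downarrow0}\mathcal P(y\succ\xi_t)\le s+\varepsilon\qquad\text{for every }y.\tag{8}$$

By the reverse Fatou lemma, every strategy $\pi$ then satisfies

$$\inf_y\mathcal P(\pi\succ y)\le\limsup_{k\to\infty}\mathcal P(\pi\succ\xi_{1/k})\le s+\varepsilon,$$

and so $v\le s+\varepsilon$.

If $y$ lies in no disc, Lemma 2(e) and continuity bound the left side of (8) by $4/M$.

Now let $y\in D_j$, and let $l\ne j$ be a site. Let $l'$ be the challenger's platform at $l$, so $l'=l$ or $l'=l+tw$. Take $t$ sufficiently small, depending on $y$. Lemma 2(c),(d) and continuity give:

**(L)** A majority strictly prefers $l'$ to $y$ if the arc is $l\to j$ and all of its judges do so, or if the arc is $j\to l$ and at least one of its judges does so.

By Lemma 2(b), a judge strictly prefers $l'$ whenever $y$ is outside her lens. She also does so when $y=j$, $l'=l+tw$, and $w$ points strictly to the chord's side of her tangents at $l$.

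All fractions below are accurate up to $O(1/M)$, uniformly in $y$. This error covers rounding, the exception in (S), and the contest at the site $j$ itself.

#### B.2.2 Proof of Theorem 4

Set $s=s_\gamma$ and $b=\gamma/(1+\gamma)\le1/3$. Choose $c\ge1$ with $\gamma':=\tau(1-c,c)\le\gamma+\varepsilon/2$. Every judge uses the maximum of two quadratics.

- Arcs between fixed sites have no judge.
- A contested arc $z\to x$ has $c$ judges with the same lens. Its two ellipses are sharp at $x$ and tangent to the unit circle at $z$.
- An arc $z_i\to z_k$ has no judge if $k-i\le bM$. Otherwise it has one judge, whose ellipses are sharp at both ends.

Apply Lemma 2, and take $w_z^\pm=-z$. We claim these upper bounds on the limiting average winning probability of $y$.

| Position of $y$ | Against fixed sites | Against displaced moving sites |
|---|---|---|
| In $D_x$, $x$ fixed | $1/2$ | $1-a$ |
| In $D_z\setminus\{z\}$, $z$ moving | $a$ | $b$ |
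| Equal to a moving site $z$ | $a\gamma'$ | $1-b$ |

**First row.** By (L), $y$ loses to the half of the fixed sites whose arcs enter $x$. It also loses on the contested arcs at $x$, which form a fraction $a$. For $y\ne x$ this follows from (S). For $y=x$ it holds because the displacement points into the unit disc.

**Second row.** The point $y$ loses to the fraction $1-a$ of fixed sites whose arcs enter $z$. Among moving sites, it loses on the incoming arcs without a judge, which form a fraction $b$. By (S), it also loses on the judged arcs, which form a fraction $1-2b$.

**Third row.** The losses on arcs without a judge are the same as in the second row. On a contested arc, $z$ wins with probability $\tau(1-c,c)=\gamma'$, by Lemma 2(c).

The two columns have weights $1-s$ and $s$. We have $sa=(1-s)/2$, and the equation for $s_\gamma$ gives $(1-s)a=s/(1+\gamma)$. So the three weighted sums are

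$$\frac{1-s}2+s-sa=s,\qquad \frac{s}{1+\gamma}+\frac{s\gamma}{1+\gamma}=s,\qquad \frac{s(\gamma'+1)}{1+\gamma}\le s+\frac\varepsilon2 .$$

This proves (8) for large $M$.

**Higher dimensions.** For $(y,y')\in\mathbb R^2\times\mathbb R^{d-2}$, use the utilities $u_i(y)-\|y'\|^2$ and the same challenger. Suppose that $y'\ne0$ and a majority weakly prefers $(y,y')$ to some platform. Then that majority strictly prefers $(y,0)$ to it. By (1), $(y,y')$ never does better than $(y,0)$, so (8) persists. ∎

#### B.2.3 Proof of Theorem 5

Set $s=2\sqrt3-3$, so that $sa=(1-s)/2$ and $(1-s)a=2s/3$. Every judge now uses a single quadratic.

A line through a site *halves* a set of other sites if it contains no other site, and the numbers from that set on its two sides differ by at most one.

A *split* arc $j\to l$ has two judges. Their two ellipses are sharp at $j$, and both are tangent at $l$ to a line $\Lambda_l$. We choose $\Lambda_l$ to halve the tails of all split arcs entering $l$.

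- Every arc between fixed sites is split.
- A contested arc $z\to x$ has one judge. Her ellipse is tangent to the unit circle at $z$. At $x$ it is tangent to a line $\Lambda'_x$ that halves the tails of the contested arcs entering $x$.
- An arc $z_i\to z_k$ has no judge if $k-i\le M/6$, and is split otherwise.

Apply Lemma 2, which now gives $C^\infty$ utilities. The line $\Lambda_z$ has sites on both sides, so we can choose $w_z^+$ and $w_z^-$ pointing into the unit disc on opposite sides of it.

Two observations hold for $y\in D_j\setminus\{j\}$.

First, by (S) and (L), $y$ loses on all but at most one of the split arcs leaving $j$.

Second, $y$ lies in at most one of the two open half-planes bounded by $\Lambda_j$. So for half of the split arcs entering $j$, it is outside both ellipses and loses by (L). If $j$ is fixed, the same argument with $\Lambda'_j$ shows that $y$ loses on half of the contested arcs.

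We obtain the following upper bounds.

| Position of $y$ | Against fixed sites | Against displaced moving sites |
|---|---|---|
| Equal to a fixed site $x$ | $1/2$ | $1-a$ |
| In $D_x\setminus\{x\}$ | $1/4$ | $1-a/2$ |
| In $D_z\setminus\{z\}$ | $a$ | $1/3$ |
| Equal to a moving site $z$ | $a/2$ | $2/3$ |

**First row.** Among fixed sites, $x$ has equally many outgoing and incoming arcs. It wins these with probabilities $\tau(-1,2)$ and $1-\tau(-1,2)$, respectively. It loses on every contested arc, because the displacement points into the unit disc.

**Second row.** Both entries follow from the two observations.

**Third row.** The point $y$ loses to the fraction $1-a$ of fixed sites whose arcs enter $z$. Among moving sites, it can win only on outgoing arcs without a judge, and on half of the incoming split arcs. Each of these groups is a fraction $1/6$.

**Fourth row.** On a contested arc, $z$ wins with probability $\tau(0,1)=1/2$, and it loses to the other fixed sites. Among moving sites, it loses on the incoming arcs without a judge, a fraction $1/6$. The outgoing split arcs $z\to l$ form a fraction $1/3$. On each of them, one of $w_l^\pm$ points to the chord's side of $\Lambda_l$, and that displacement beats $z$ by (L). This leaves at most $1-\frac16-\frac16=\frac23$.

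With weights $1-s$ and $s$, the four sums are

$$\frac{1-s}2+s-sa,\qquad \frac{1-s}4+s-\frac{sa}2,\qquad \frac{2s}3+\frac s3,\qquad \frac s3+\frac{2s}3 .$$

Each equals $s$, so (8) holds for large $M$. The extension to $d>2$ in the proof of Theorem 4 preserves smoothness and strong concavity. ∎
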